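# Oracle-Free Measurement Bounds for Sparse Signal Recovery With Multiple Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressed sensing (CS) with multiple side information, a signal is reconstructed from Gaussian measurements and from several known signals that agree with it at unknown positions. Luong et al. showed that weighted $n$-$\ell_1$ minimization succeeds with at most about $2p\log(n/p)+\frac75p$ measurements, where $p$ counts the positions at which no known signal is correct. Their weights, however, are computed from the unknown signal. We remove this oracle. We give a re-weighting rule that uses only the previous iterate, and we prove a nonasymptotic bound for exact and noise-stable recovery that holds for every signal, all side information and any starting point. If the oracle is granted, the bound is $(1+o(1))p$. Without it, there is an additional term, which measures the uncertainty resolved within one range of scales. A converse shows that the order of this term is optimal for stable recovery, up to additive logarithmic terms, when the entries of the signal are drawn from arbitrary side information. Finally, random gains on the columns of the matrix reduce the oracle-free count to $(1+o(1))p$ for every signal with $p$ above a polylogarithmic level, at a cost in noise amplification.

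## I. Introduction

Compressed sensing recovers a sparse vector from few random linear measurements by $\ell_1$ minimization [4], [5]. For Gaussian matrices, the number of measurements needed by a fixed convex program is determined by its descent cone [6], [7].

This number drops when the decoder holds side information. Modified-CS [8] uses an estimate of the support, and $\ell_1$-$\ell_1$ minimization [9] uses one similar signal. Luong, Seiler, Kaup, Forchhammer and Deligiannis [1] introduced weighted $n$-$\ell_1$ minimization for several such signals, together with a measurement bound and the RAMSI algorithm; see also the journal version [2]. A bound for a second weighting scheme appears in [3]. Related convex programs have been studied for finite-valued signals [10], [11].

Iterative decoders offer further gains. Re-weighting was studied in [12], and a decreasing smoothing parameter in [13]. Projected gradient descent handles nonconvex models with a constant multiple of the squared Gaussian width [14]. Message passing can use side information [15], and it reaches the information dimension with spatially coupled matrices [16]. Those two analyses are asymptotic and assume a signal distribution. Lattice reduction needs only one very precise measurement for signals with rational entries of bounded size [17].

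### A. Motivation

The bounds in [1] and [3] are proved for weights evaluated at the true signal. Such weights reveal which side information signal is correct at each position. The bounds therefore show that the true signal is a fixed point of re-weighting, but not that a decoder can find it. Two questions remain:

- How many measurements suffice when the weights must be computed from the data?
- Can the count of [1], or a smaller one, be attained without the oracle?

### B. Contributions

Our main result, Theorem IV.1, is a measurement bound for re-weighted $n$-$\ell_1$ minimization from an arbitrary starting point, with or without noise. The hypothesis of [1] corresponds to starting at the true signal. There our bound is $(1+o(1))p$, whereas the bound of [1] always exceeds $\frac75p$.

Starting from zero, the algorithm needs no oracle. On explicit families it uses $o(n)$ i.i.d. Gaussian measurements, while every fixed choice of weights needs order $n$ (Section V). With signal-independent column gains it uses $(1+o(1))p$ measurements (Corollary IV.3), which is optimal to first order.

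Without gains, our oracle-free bound can exceed the bound of [1]. Theorem IV.4 shows that this cannot be avoided by any decoder with bounded noise amplification.

Our weight rule differs from that of RAMSI. The shrinking smoothing scale follows [13], and the column gains follow the power shaping of [18], [19]. The proof uses Gordon's inequality [20] and Talagrand's transport inequality [21], the latter in the manner of Bobkov and Götze [22]. The main new step is a deterministic lower envelope for all the objectives that the iteration can produce. It allows the same measurements to be used in every round.

### C. Outline

Section II recalls the known bounds and our tools. Section III gives the algorithm and Section IV the bounds. Section V evaluates them on two examples, and Section VI concludes. The proofs are in the appendices.

## II. Background

### A. Sparse Signal Recovery

*1) Compressed Sensing:* Unless stated otherwise, $\Phi\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1)$ entries, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. For $x$ with $s_0$ nonzero entries, the standard bound for $\ell_1$ minimization is [6]

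$$m\ge 2s_0\log(n/s_0)+\tfrac75s_0+1. \tag{1}$$

*2) Weighted $n$-$\ell_1$ Minimization:* Let $z_0=0$ and let $z_1,\dots,z_J\in\mathbb R^n$ be known. Given $y=\Phi x+\xi$ with $\|\xi\|\le\tau$, and weights $w_{ji}\ge0$, the program is

$$\min_u\ f(u)=\sum_{i=1}^n\sum_{j=0}^J w_{ji}|u_i-z_{ji}|\quad\text{subject to}\quad\|\Phi u-y\|\le\tau. \tag{2}$$

Let $p$ be the number of positions with $x_i\notin\{z_{0i},\dots,z_{Ji}\}$. Theorem IV.4 of [1] takes $\tau=0$ and

$$w_{ji}\propto(|x_i-z_{ji}|+\epsilon)^{-1},\qquad \textstyle\sum_jw_{ji}=1, \tag{3}$$

with $\epsilon$ small. Its bound is

$$m\ge2\bar a\log(n/\bar s)+\tfrac75\bar s+(\kappa-1)(\bar s-p)+1, \tag{4}$$

where $0\le\bar a\le p\le\bar s<n$ and $\kappa>0$ depend on the weights. The right side exceeds $\frac75p$, and $\bar s\to p$ as $\epsilon\to0$.

### B. Background on Measurement Bounds

We write $\psi$ and $\Psi$ for the standard normal density and distribution function, and we use Mills' inequality $\psi(a)\ge a\Psi(-a)$. The letter $g$ denotes a standard normal scalar or vector. The Gaussian width of a set $C$ is $\omega(C)=\mathbb E\sup_{h\in C}\langle g,h\rangle$.

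**Proposition II.1** (Gordon [20]; see [6, Sec. 3]). *For a nonempty closed set $C$ of unit vectors and $t>0$, with probability at least $1-e^{-t^2/2}$,*

$$\min_{h\in C}\|\Phi h\|>\sqrt{m-1}-\omega(C)-t. \tag{5}$$

**Proposition II.2** (Talagrand [21]). *Let a probability law on $\mathbb R$ have density $\pi$ with respect to $\mathcal N(0,1)$. There is a coupling of $g$ with a variable $g'$ of that law such that*

$$\mathbb E(g-g')^2\le2\,\mathbb E\log\pi(g'). \tag{6}$$

## III. Recovery With Multiple Side Information

### A. Problem Statement

The signal $x$ and the side information are arbitrary and fixed. The decoder knows $y$, $\Phi$, $\tau$ and the $z_j$. It also has a starting point $x^{(0)}$ and a number $R\ge\|x^{(0)}-x\|$.

The oracle-free case is $x^{(0)}=0$, with $R$ any upper bound on $\|x\|$. A crude bound will do, since the number of rounds grows only as $\log R$. The setting of [1] is $x^{(0)}=x$, with $R$ arbitrarily small.

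### B. The Proposed Algorithm

Fix $\beta>0$. Given an estimate $v$ and a scale $\sigma>0$, put

$$F_i(t)=\frac{\beta/2+\sum_{j:\,z_{ji}\le t}b_{ji}}{\beta+\sum_jb_{ji}},\qquad b_{ji}=e^{-(v_i-z_{ji})^2/2\sigma^2}. \tag{7}$$

This distribution function favors the candidates near $v_i$. The mass $\beta$, split between $\pm\infty$, allows for the possibility that all candidates are wrong.

We let $w_{ji}$ be *half the jump of $\Psi^{-1}\circ F_i$ at $z_{ji}$*. If several candidates coincide, they share this amount equally.

**Proposition III.1.** *With these weights, $f_i(t)=\sum_jw_{ji}|t-z_{ji}|$ has derivative $\Psi^{-1}(F_i(t))$ at every $t\notin\{z_{0i},\dots,z_{Ji}\}$.*

*Proof:* Both are step functions with the same jumps, and each takes opposite values near $-\infty$ and $+\infty$. ∎

Unlike (3), the weights are not normalized. A position whose estimate is far from all candidates is left almost unpenalized.

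**Algorithm 1** (parameters $\beta>0$, $0<\theta\le1/16$, and an integer $T\ge1$).

For $k=1,\dots,T$:

1. Set $r=2^{-k}R$. If $\theta\sqrt m\,r<2\tau$, stop and return $\hat x=x^{(k-1)}$.
2. Compute the weights from $v=x^{(k-1)}$ and $\sigma=r/(\theta^2\sqrt m)$.
3. Let $x^{(k)}$ be any solution of (2).

If all rounds are completed, return $\hat x=x^{(T)}$.

The weights are positive, so (2) has a solution. For $\tau=0$, each round is a linear program.

## IV. Measurement Bounds for Re-Weighted $n$-$\ell_1$ Minimization

### A. Derived Measurement Bound

*1) Signal Traits:* Let $\zeta_{ji}=z_{ji}-x_i$, and let $d_i$ be the number of indices $j$ with $\zeta_{ji}=0$. Thus $p=|\{i:d_i=0\}|$. Let $\Delta$ be the smallest nonzero $|\zeta_{ji}|$, or $\infty$ if there is none. Define

$$S_i(\sigma)=\sum_{j=0}^Je^{-\zeta_{ji}^2/2\sigma^2},\qquad M_i=\beta+S_i,\qquad D_i=\max\{S_i,\beta/\sqrt e\}. \tag{8}$$

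Here $S_i(\sigma)$ is a smoothed count of the candidates within distance $\sigma$ of $x_i$. It grows from $d_i$ to $J+1$ as $\sigma$ goes from $0$ to $\infty$. All three functions are nondecreasing, and $D_i\le M_i$.

*2) The Measurement Bound:*

**Theorem IV.1** (Measurement bound without oracle weights). *Fix $x,z_0,\dots,z_J$, and let $\beta>0$, $0<\theta\le1/16$, $R>0$ and $T\ge\max\{1,\log_2(R/\Delta)\}$. Suppose that*

$$m\ge\frac{U+2}{1-10\theta},\qquad U=2\sup_{0<\sigma\le R\theta^{-5}}\ \sum_{i=1}^n\log\frac{M_i(\sigma)}{D_i(\theta^3\sigma)}. \tag{9}$$

*Then the following holds with probability at least $1-Te^{-\theta^2m/2}$. For all $x^{(0)}$ with $\|x^{(0)}-x\|\le R$, all $\tau\ge0$ and all $\|\xi\|\le\tau$, Algorithm 1 returns $\hat x$ with*

$$\|\hat x-x\|\le\frac{4\tau}{\theta\sqrt m}. \tag{10}$$

*In particular, $\hat x=x$ when $\tau=0$.*

*Proof:* See Appendix A. ∎

For $\tau=0$, the decoder need not know $\Delta$. It can stop as soon as an iterate has fewer than $m$ entries outside the candidate lists. Indeed, the differences between such vectors and $x$ lie in finitely many fixed subspaces of dimension at most $m$, and $\Phi$ is almost surely injective on each. With the same test, one can try several parameter values, or several subsets of the side information, on the same measurements.

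### B. Further Analysis and Comparison With Known Bounds

Put $L=\log(1+(J+1)/\beta)$ and

$$\Lambda_i(\sigma)=\sigma\frac{d}{d\sigma}\log M_i(\sigma),\qquad N=\sup_{\sigma>0}\sum_i\Lambda_i(\sigma),\qquad H=\sum_i\log\frac{J+1+\beta}{d_i+\beta}. \tag{11}$$

Then $H=\int_0^\infty\sum_i\Lambda_i(\sigma)\,d\sigma/\sigma$. One may read $H$ as the total information that the oracle supplies, and $N$ as the largest part of it per unit of $\log\sigma$.

**Corollary IV.2** (Simpler bounds). *The quantity $U$ in (9) satisfies:*

*(a) $\lim_{R\to0}U\le p+2\beta n$;*

*(b) $U\le p+2H+2\beta n$ for every $R$;*

*(c) $U\le p+(3+6\log(1/\theta))N+4\beta n$ for every $R$.*

*One may also apply (b) to a subset of the positions, apply (c) to the rest, and add the results.*

*Proof:* See Appendix B. ∎

**With the oracle.** Take $\beta=1/n$, $T=1$ and $\theta=p^{-1/3}$ in (a), and let $p\to\infty$. Given the same knowledge as in [1], a single program (2) succeeds with $p+O(p^{2/3})$ measurements in place of (4).

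**Without the oracle.** For $p\ge1$, part (b) with $\beta=p/n$ gives

$$U\le2p\log\Big(1+\frac{(J+1)n}{p}\Big)+3p+2\sum_{i:\,d_i\ge1}\log\frac{J+1}{d_i}. \tag{12}$$

The leading constant is the same 2 as in (1) and (4). The last sum pays for finding the correct candidates, and it is small where most candidates are correct. Part (c) is much stronger than (12) when the differences $\zeta_{ji}$ are spread over many scales. The encoder can create this spread without knowing $x$ or the $z_j$.

**Corollary IV.3** (Column gains). *Let $K>1$ and $\Gamma=\operatorname{diag}(K^{-t_i})$, with the $t_i$ i.i.d. uniform on $[0,1]$ and independent of $\Phi$. Let $y=\Phi\Gamma x+\xi$ with $\|\xi\|\le\tau$. Run Algorithm 1 with side information $\Gamma z_j$, $x^{(0)}=0$, $R\ge\|x\|$, $\beta=1/n$ and $T\ge\max\{1,\log_2(KR/\Delta)\}$, and multiply its output by $\Gamma^{-1}$. If $0<\eta<1$ and*

$$(1-10\theta)m\ge p+6+\Big(3+6\log\frac1\theta\Big)\Big(\frac{28H}{\log K}+6L\log\frac{8n}\eta\Big), \tag{13}$$

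*then the error is at most $4K\tau/(\theta\sqrt m)$ with probability at least $1-\eta-Te^{-\theta^2m/2}$.*

*Proof:* See Appendix B. ∎

Suppose that $\log^2(n(J+1))$, $\log T$ and $H/\log K$ are all $o(p)$. Take $\eta=1/n$ and let $\theta\to0$ slowly. Then

$$m=(1+o(1))\,p$$

measurements give exact noiseless recovery with probability tending to one, without any oracle. Since $H\le nL$, the choice $\log K=nL$ serves all signals, with $O(nL+\log(2+R/\Delta))$ rounds.

The constant 1 is optimal. If $m<p$, the columns at the $p$ unmatched positions are dependent, so every decoder fails for almost all values at those positions.

**A converse.** The gains amplify the noise by up to $K$, and some such cost is necessary. Call a decoder *$K$-stable at $x$* if its error is at most $K\tau/\sqrt m$ for all $\tau\ge0$ and all $\|\xi\|\le\tau$. The decoder may use unlimited computation.

**Theorem IV.4** (Lower bound for arbitrary side information). *Fix $z_0,\dots,z_J$ with $J\ge1$, and a set $I$ of positions. For $i\in I$ let $x_i=z_{j_ii}$, with the $j_i$ independent and uniform on $\{0,\dots,J\}$. Fix the other entries of $x$. Assume that*

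$$\bar N:=\sup_{\sigma>0}\sum_{i\in I}\mathbb E\Big[\sigma\frac d{d\sigma}\log S_i(\sigma)\Big]\ge256\log(J+1).$$

*Let $\Phi$ be any $m\times n$ matrix whose columns have norm at most $2\sqrt m$. If a decoder is $K$-stable at $x$ with probability at least $1/2$, then*

$$m\ge\frac{\bar N}{43\log(1+444K)}. \tag{14}$$

*Proof:* See Appendix C. ∎

Gaussian matrices, with or without gains, meet the column condition with high probability once $m$ exceeds a constant multiple of $\log n$.

Let $I$ contain all positions, and take $\theta=1/16$ and $\beta=1/n$. Since $\Lambda_i\le\sigma(\log S_i)'$, Lemma B.1 and Corollary IV.2(c) show that Algorithm 1 is 64-stable with high probability from

$$O\big(\bar N+\log^2(n(J+1))+\log T\big)$$

i.i.d. Gaussian measurements. Thus, for every choice of side information, $\bar N$ gives the order of the number of measurements for stable recovery in this model, up to the additive logarithmic terms.

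## V. Worked Examples

We evaluate the bounds analytically and report no simulations.

### A. Setup

Let $J=1$ and $G\ge1$. Put $z_{1i}=G^{-i/n_1}$ for $i\le n_1$, and $z_{1i}=0$ otherwise. Let $x_i\in\{0,z_{1i}\}$ for $i\le n_1$. The remaining entries are fixed, and $p\ge1$ of them are nonzero, with magnitudes in $[2^{-n},2^n]$. For $G\le2^n$ we can take $T=O(n)$.

As $\epsilon\to0$, the oracle bound (4) tends to $2p\log(n/p)+\frac75p+1$, whatever the values of $n_1$ and $G$.

**Proposition V.1.** *Fix any matrix and any weights. If (2) with $\tau=0$ uniquely recovers at least half of these $2^{n_1}$ signals, then $m\ge(n_1-1)/2$.*

*Proof:* See Appendix C. ∎

This covers $\ell_1$, weighted $\ell_1$ and $\ell_1$-$\ell_1$ minimization, as well as Modified-CS.

### B. Performance Evaluation

*1) Spread Magnitudes ($G>1$):* For $i\le n_1$ we have $\Lambda_i(\sigma)\le\chi(z_{1i}/\sigma)$, where $\chi(t)=t^2/(1+e^{t^2/2})$. This function is unimodal and less than 1, and $\int_0^\infty\chi(t)\,dt/t=\log2$. Comparing the sum with the integral gives $\sum_{i\le n_1}\Lambda_i\le n_1/\log_2G+1$. With $\beta=p/n$, Corollary IV.2 yields

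$$U\le2p\log\Big(1+\frac{2n}p\Big)+5p+\Big(3+6\log\frac1\theta\Big)\Big(\frac{n_1}{\log_2G}+1\Big).$$

Take $n_1=\lfloor n/2\rfloor$ and $p=\lfloor\sqrt n\rfloor$. Fixed weights need at least about $n/4$ measurements. Algorithm 1, started at zero with an i.i.d. Gaussian matrix, needs $O(n/\log n)$ when $G=n$, and $(2+o(1))p\log(n/p)$ when $G=2^{n_1}$.

*2) Equal Magnitudes ($G=1$):* Let $p=1$, so that (4) is $O(\log n)$. Since $\chi(\sqrt{5/2})>1/2$, we have $\bar N>n_1/2$. By (14), $K$-stable recovery with $K\ge2$ needs order $n_1/\log K$ measurements for large $n_1$. Hence (4) cannot hold in general for a decoder with bounded noise amplification.

Corollary IV.3 gives $64K$-stable recovery from $O(n_1/\log K+\log^2n)$ measurements. The order of the term $H/\log K$ in (13) therefore cannot be improved in general.

## VI. Conclusion

We proved a measurement bound for weighted $n$-$\ell_1$ minimization in which the decoder computes its own weights. The cost of dropping the oracle is governed by the information at the busiest scale. Random column gains trade this cost against noise amplification and bring the count down to $(1+o(1))p$. The constants in Corollary IV.2(c), (13) and (14) are not optimized, and the sharp constant in the trade-off remains open.

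## Appendix A: Proof of Theorem IV.1

Fix a round, with its deterministic values $r$ and $\sigma$. Put

$$s=r/\sqrt m=\theta^2\sigma,\qquad\sigma_-=\sigma/\sqrt{1+\theta},\qquad\sigma_+=\sigma/\sqrt{1-\theta}.$$

Define a measure on $[-\infty,\infty]$ by

$$\rho_i=\frac1{M_i(\sigma_+)}\Big(\frac\beta2\delta_{-\infty}+\frac\beta2\delta_{+\infty}+\sum_je^{-\zeta_{ji}^2/2\sigma_-^2}\,\delta_{\zeta_{ji}}\Big).$$

Its total mass is $|\rho_i|=M_i(\sigma_-)/M_i(\sigma_+)\le1$. For $t\ge0$ let

$$\varphi_i^+(t)=\Psi^{-1}(\rho_i[-\infty,t]),\qquad\varphi_i^-(t)=\Psi^{-1}(\rho_i[-t,\infty]),\qquad\underline f_i(\pm t)=\int_0^t\varphi_i^\pm.$$

The functions $\varphi_i^\pm$ are bounded, nondecreasing and right-continuous. They depend neither on $\Phi$ nor on $v$.

**Lemma A.1** (Envelope). *For all $v,h\in\mathbb R^n$, the objective $f$ built from $(v,\sigma)$ satisfies*

$$f(x+h)-f(x)\ge\sum_i\underline f_i(h_i)-\frac{2\|v-x\|\,\|h\|}{\sigma\sqrt\theta}.$$

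*Proof:* Fix $i$ and put $a=v_i-x_i$. For every real $\zeta$,

$$(1-\theta)\zeta^2-(\theta^{-1}-1)a^2\le(\zeta-a)^2\le(1+\theta)\zeta^2+(\theta^{-1}+1)a^2.$$

Let $t\ge0$ and $\alpha=\rho_i[-\infty,t]$. These inequalities and $\sigma_-\le\sigma_+$ give

$$\frac\beta2+\sum_{\zeta_{ji}\le t}b_{ji}\ge e^{-(\theta^{-1}+1)a^2/2\sigma^2}M_i(\sigma_+)\,\alpha,$$

$$\frac\beta2+\sum_{\zeta_{ji}>t}b_{ji}\le e^{(\theta^{-1}-1)a^2/2\sigma^2}M_i(\sigma_+)\,(1-\alpha).$$

Put $\lambda(c)=\log(\Psi(c)/\Psi(-c))$. Dividing the two bounds and using Proposition III.1, we get, for almost every $t$,

$$\lambda(f_i'(x_i+t))\ge\lambda(\varphi_i^+(t))-a^2/(\theta\sigma^2).$$

Mills' inequality gives $\lambda'(c)\ge|c|$, so $\lambda(c_2)-\lambda(c_1)\ge(c_2-c_1)^2/4$ for $c_1\le c_2$. Hence

$$f_i'(x_i+t)\ge\varphi_i^+(t)-2|a|/(\sigma\sqrt\theta).$$

By symmetry, $-f_i'(x_i-t)$ satisfies the same bound with $\varphi_i^-$. Integrate, sum over $i$ and apply the Cauchy–Schwarz inequality. ∎

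For $u>0$ define

$$h_i^\pm(g,u)=\min\{t\ge0:\varphi_i^\pm(t)+t/u\ge g\},\qquad V_i^\pm(u)=\mathbb E\,h_i^\pm(g,u)^2/u^2.$$

**Lemma A.2.** *With $u'=(u^{-2}+\sigma_-^{-2})^{-1/2}$,*

$$V_i^+(u)+V_i^-(u)\le2\log\frac{M_i(\sigma_+)}{M_i(\sigma_-)}+2\log\frac{M_i(\sigma_+)}{D_i(u')}. \tag{15}$$

*Proof:* We drop the index $i$ and prove one bound for each term of the maximum that defines $D$.

*First bound.* Let $Q(c)=\min\{t\ge0:\varphi^+(t)\ge c\}$, with $\min\emptyset=\infty$. Then $\Pr(Q(g)\le t)=\rho[-\infty,t]$ for $t\ge0$. Write $\zeta_\pm=\max\{\pm\zeta,0\}$ and

$$Z^\pm=\int e^{-\zeta_\pm^2/2u^2}d\rho(\zeta),\qquad Z=\int e^{-\zeta^2/2u^2}d\rho(\zeta)=\frac{S(u')}{M(\sigma_+)}.$$

Thus $\pi=e^{-Q^2/2u^2}/Z^+$ is a probability density with respect to $\mathcal N(0,1)$. Take the coupling $(g,g')$ of Proposition II.2. The number $t=\max\{Q(g'),u(g-g')\}$ satisfies $\varphi^+(t)+t/u\ge g$, so $h^+(g,u)\le t$. By (6),

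$$V^+(u)\le\mathbb E\,Q(g')^2/u^2+\mathbb E(g-g')^2\le-2\log Z^+.$$

Likewise $V^-(u)\le-2\log Z^-$.

One of $\zeta_+,\zeta_-$ is always zero, so $Z^++Z^-=|\rho|+Z$. Expanding $(|\rho|-Z^+)(|\rho|-Z^-)\ge0$ gives $Z^+Z^-\ge|\rho|Z$. This proves (15) with $S(u')$ in place of $D(u')$.

*Second bound.* For $a\ge0$,

$$\mathbb E(g+a)_+^2\le\frac12+2\log\frac1{2\Psi(-a)}.$$

Indeed, equality holds at $a=0$, and the derivative of the right side minus the left is $2\Psi(a)\big(\psi(a)/\Psi(-a)-a\big)\ge0$. Since $h^\pm(g,u)\le u(g-\varphi^\pm(0))_+$, it follows that

$$V^\pm(u)\le\frac12+2\max\Big\{0,\log\frac1{2\alpha^\pm}\Big\},\qquad\alpha^+=\rho[-\infty,0],\quad\alpha^-=\rho[0,\infty].$$

Both $\alpha^\pm$ are at least $\beta/(2M(\sigma_+))$, and the larger is at least $|\rho|/2$. Therefore

$$V^++V^-\le1+2\log\frac1{|\rho|}+2\log\frac{M(\sigma_+)}\beta.$$

This is (15) with $\beta/\sqrt e$ in place of $D(u')$. ∎

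**Lemma A.3.** $\displaystyle\frac1s\int_0^s\sum_i\big(V_i^+(u)+V_i^-(u)\big)\,du\le(1+4\theta)U.$

*Proof:* Since $r\le R/2$, we have $\sigma_+\theta^{-3}\le R\theta^{-5}$. All scales used below therefore lie in the range of the supremum in (9).

For the first term of (15), put $P(a)=2\sum_i\log M_i(a^{-1/2})$, which is convex in $a$. Let $a_\pm=\sigma_\pm^{-2}$. Since $D_i\le M_i$, we have $P(\theta^6a_+)-P(a_+)\le U$. Convexity gives

$$P(a_+)-P(a_-)\le\frac{a_--a_+}{(1-\theta^6)a_+}\,U=\frac{2\theta\,U}{(1-\theta)(1-\theta^6)}\le2.2\,\theta U.$$

For the second term, let $0<u\le s$. Then

$$\frac{u'}{\sigma_+}\ge\frac us\,\theta^2\sqrt{\frac{1-\theta}{1+2\theta^4}}\ge0.9\,\theta^2\frac us.$$

Let $l(u)$ be the least positive integer $l$ with $\theta^{3l}\le0.9\,\theta^2u/s$. Monotonicity and $D_i\le M_i$ give

$$2\sum_i\log\frac{M_i(\sigma_+)}{D_i(u')}\le\sum_{l=0}^{l(u)-1}2\sum_i\log\frac{M_i(\theta^{3l}\sigma_+)}{D_i(\theta^{3l+3}\sigma_+)}\le l(u)\,U.$$

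The average of $l(u)$ over $(0,s)$ is at most $1+\sum_{l\ge1}\theta^{3l-2}/0.9\le1+1.2\,\theta$. Adding the two estimates proves the lemma. ∎

*Proof of Theorem IV.1:* Consider the deterministic compact set

$$C=\Big\{h:\ \|h\|=r,\ \ \sum_i\underline f_i(h_i)\le\theta r\sqrt m\Big\}.$$

For $t\ge0$ and real $c$,

$$ct-\underline f_i(\pm t)-\frac{t^2}{2s}\le\int_0^\infty\Big(c-\varphi_i^\pm(t')-\frac{t'}s\Big)_+dt'=\int_0^s\frac{h_i^\pm(c,u)^2}{2u^2}\,du. \tag{16}$$

To see the equality, fix $t'>0$. The function $u\mapsto(c-\varphi_i^\pm(t')-t'/u)_+$ vanishes near $0$, and its derivative is $t'u^{-2}\mathbf 1\{t'<h_i^\pm(c,u)\}$ almost everywhere. Now apply Fubini's theorem.

For $h\in C$ we have $\|h\|^2/(2s)=r\sqrt m/2$, so

$$\langle g,h\rangle\le\sum_i\Big(g_ih_i-\underline f_i(h_i)-\frac{h_i^2}{2s}\Big)+\theta r\sqrt m+\frac{r\sqrt m}2.$$

Bound the $i$th summand by the sum of the two nonnegative right sides of (16), taken with $c=\pm g_i$. If $C$ is nonempty, Lemma A.3 then gives

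$$\omega(C/r)\le\frac{(1+4\theta)U}{2\sqrt m}+\Big(\frac12+\theta\Big)\sqrt m.$$

Since $(1+4\theta)(1-10\theta)\le1-6\theta$, condition (9) implies $(1-6\theta)m\ge(1+4\theta)U+2$. Apply (5) with $t=\theta\sqrt m$ and use $\sqrt{m-1}\ge\sqrt m-1/\sqrt m$. With probability at least $1-e^{-\theta^2m/2}$,

$$\|\Phi h\|>\theta\sqrt m\,\|h\|\quad\text{for all }h\in C. \tag{17}$$

By the union bound, (17) holds in all $T$ rounds with the stated probability. The rest of the proof is deterministic.

Suppose that round $k$ is executed and that $\|x^{(k-1)}-x\|\le2r$, as is the case for $k=1$. Let $h=x^{(k)}-x$. Since $x$ is feasible, $f(x+h)\le f(x)$ and $\|\Phi h\|\le2\tau$. If $h\ne0$, put $h'=rh/\|h\|$.

Whenever $f(x+h')\le f(x)$, Lemma A.1 gives

$$\sum_i\underline f_i(h_i')\le\frac{4r^2}{\sigma\sqrt\theta}=4\theta^{3/2}r\sqrt m\le\theta r\sqrt m.$$

In that case $h'\in C$, and (17) yields

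$$\|h\|<2\tau/(\theta\sqrt m)\le r. \tag{18}$$

If $\|h\|\ge r$, convexity gives $f(x+h')\le f(x)$, and (18) is a contradiction. By induction, $\|x^{(k)}-x\|<2^{-k}R$ after every executed round.

If the algorithm stops early in round $k$, its error is at most $2r<4\tau/(\theta\sqrt m)$. Otherwise round $T$ is executed, with $r\le\Delta$. If $h\ne0$ in that round, no $f_i$ has a kink strictly between $x_i$ and $x_i+h_i'$. So $f$ is affine on the segment from $x$ to $x+h'$, which contains $x+h$. Hence $f(x+h')\le f(x)$, and (18) proves (10). ∎

## Appendix B: Proof of Corollaries IV.2 and IV.3

*Proof of Corollary IV.2:* Let $M_i(0)$ and $D_i(0)$ denote the limits as $\sigma\to0$. The quantity $2\log(M_i(0)/D_i(0))$ equals 1 if $d_i=0$, and is at most $2\beta$ otherwise. By monotonicity,

$$U\le p+2\beta n+2\sum_i\log\frac{M_i(R\theta^{-5})}{M_i(0)}.$$

The last sum tends to zero with $R$ and never exceeds $H$. This proves (a) and (b).

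For (c), put $u=\theta^3\sigma$. Integrating the $\Lambda_i$ gives

$$2\sum_i\log\frac{M_i(\sigma)}{M_i(u)}\le6N\log(1/\theta).$$

It remains to bound $c_i=2\log(M_i(u)/D_i(u))$. If some $|\zeta_{ji}|\le u$, then $S_i(u)\ge e^{-1/2}$ and $c_i\le4\beta$. Otherwise $d_i=0$, and $\alpha=S_i(u)/M_i(u)$ satisfies $\alpha\le\Lambda_i(u)$. In this case

$$c_i=\min\Big\{2\log\frac1\alpha,\ 1+2\log\frac1{1-\alpha}\Big\}\le1+3\alpha,$$

where we use the first term for $\alpha\ge1/2$ and the second for $\alpha<1/2$. Hence $\sum_ic_i\le p+3N+4\beta n$, which proves (c).

The final assertion holds because the supremum in (9) is subadditive over disjoint sets of positions. ∎

**Lemma B.1.** *Let the vectors $(\zeta_{ji})_j$ be random and independent over $i$. Suppose that $\mathbb E\sum_i\Lambda_i(\sigma)\le A$ for all $\sigma$. Then, for $0<\eta<1$, we have $N\le28A+6L\log(8n/\eta)$ with probability at least $1-\eta$.*

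*Proof:* For $l\in\mathbb Z$ let $X_l=\sum_i\log(M_i(2^{l+1})/M_i(2^l))$ and $\mu_l=\mathbb EX_l$. Then $\mu_l\le A\log2$ and $\sum_l\mu_l\le nL$.

Treat $\beta$ as an atom at $\zeta=0$. The ratio $M_i(2\sigma)/M_i(\sigma)$ is a weighted average of $e^{3\zeta^2/8\sigma^2}$, and $\Lambda_i(\sigma)$ is the same average of $\zeta^2/\sigma^2$. By Jensen's inequality,

$$\log\frac{M_i(2\sigma)}{M_i(\sigma)}\ge\frac38\Lambda_i(\sigma). \tag{19}$$

Each interval $[\sigma,2\sigma]$ lies in two consecutive dyadic intervals, so $N\le\frac{16}3\sup_lX_l$.

Put $t=\max\{e^2A\log2,\ L\log(e^2n/\eta)\}$. Each $X_l$ is a sum of independent terms in $[0,L]$, so Chernoff's bound gives

$$\Pr(X_l\ge t)\le(e\mu_l/t)^{t/L}\le(e\mu_l/t)\,e^{1-t/L}.$$

The sum over $l$ is at most $e^2ne^{-t/L}\le\eta$. Finally, $\frac{16}3t\le28A+6L\log(8n/\eta)$. ∎

*Proof of Corollary IV.3:* Replacing $(x,z_j)$ by $(\Gamma x,\Gamma z_j)$ preserves $p$, does not increase $\|x\|$, and divides $\Delta$ by at most $K$. It replaces $\Lambda_i(\sigma)$ by $\Lambda_i(K^{t_i}\sigma)$, and

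$$\mathbb E\sum_i\Lambda_i(K^{t_i}\sigma)=\frac1{\log K}\int_\sigma^{K\sigma}\sum_i\Lambda_i(u)\frac{du}u\le\frac H{\log K}.$$

By Lemma B.1 and Corollary IV.2(c), condition (13) implies (9) for the scaled signals with probability at least $1-\eta$. Apply Theorem IV.1 conditionally on $\Gamma$, and note that $\Gamma^{-1}$ has operator norm at most $K$. ∎

## Appendix C: Proof of Theorem IV.4 and Proposition V.1

*Proof of Theorem IV.4:* Put $A=\Phi/(2\sqrt m)$, and let $\mathcal S$ be the set of signals at which the decoder is $K$-stable. For $x,x'\in\mathcal S$, give the decoder $y=\Phi(x+x')/2$ and $\tau=\|\Phi(x-x')\|/2$. Its output is close to both signals, so

$$\|x-x'\|\le2K\|A(x-x')\|. \tag{20}$$

All sums below run over $i\in I$. Let

$$B=\sup_\sigma\mathbb E\sum_i\log\frac{S_i(2\sigma)}{S_i(\sigma)}.$$

By (19) with $\beta=0$, we have $B\ge\frac38\bar N\ge96\log(J+1)$. The supremum is attained, because the function is continuous and vanishes at $0$ and $\infty$. Since (20) is scale invariant, we may rescale all signals so that it is attained at $\sigma=1/2$.

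Let $t=x+g$, with $g$ independent of $x$. Let $\nu_t$ be the conditional law of $x$ given $t$. It is a product measure, and we write $\bar x$ for its mean.

*Step 1: $Ax$ is usually close to $A\bar x$.* Estimate $x_i$ from $t_i$ by drawing $z_{ji}$ with probability proportional to $e^{-(t_i-z_{ji})^2/8}$. Write $\langle\cdot\rangle_\sigma$ for the average over $\zeta=\zeta_{ji}$ with weights proportional to $e^{-\zeta^2/2\sigma^2}$. Given $x$ and $g$, Jensen's inequality bounds the mean squared error of this estimate by

$$16\log\frac{\langle e^{g_i\zeta/4+\zeta^2/16}\rangle_2}{\langle e^{g_i\zeta/4}\rangle_2}.$$

Now average over $g_i$ and use Jensen's inequality twice more. The logarithm of the denominator has nonnegative mean. The logarithm of the numerator has mean at most

$$\log\langle e^{3\zeta^2/32}\rangle_2=\log(S_i(4)/S_i(2)).$$

The conditional mean is at least as accurate as this estimate, so $\mathbb E\|x-\bar x\|^2\le16B$. The entries of $x-\bar x$ are independent and centered, and the columns of $A$ have norm at most 1. Hence $\mathbb E\|A(x-\bar x)\|^2\le16B$. With probability at least $7/8$,

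$$\|A(x-\bar x)\|^2\le128B. \tag{21}$$

*Step 2: $\nu_t$ usually has little mass near $x$.* We have $-\log\int e^{-2\|u-x\|^2}d\nu_t(u)=\sum_iY_i(g_i)$, where

$$Y_i(c)=-\log\frac{\langle e^{c\zeta-2\zeta^2}\rangle_1}{\langle e^{c\zeta}\rangle_1}\ge0.$$

Put $X_i=\log(S_i(1)/S_i(1/2))$. Then $0\le X_i\le\log(J+1)$ and $\mathbb E\sum_iX_i=B$.

Let $|c|\le1$. Use $\langle e^{c\zeta}\rangle_1\langle e^{-c\zeta}\rangle_1\ge1$ for the denominators and the arithmetic–geometric mean inequality for the numerators. This gives

$$e^{-(Y_i(c)+Y_i(-c))/2}\le\langle e^{-2\zeta^2}\cosh c\zeta\rangle_1\le\langle e^{-3\zeta^2/2}\rangle_1=e^{-X_i}.$$

Given $x_i$, it follows that $Y_i(g_i)\ge X_i$ with probability at least $\frac12\Pr(|g_i|\le1)>\frac13$.

The variables $\min\{Y_i(g_i),X_i\}$ are independent and lie in $[0,\log(J+1)]$, and their sum has mean at least $B/3$. By Chebyshev's inequality, the sum is below $B/6$ with probability at most $12\log(J+1)/B\le1/8$. Set $r^2=B/24$. With probability at least $7/8$,

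$$\nu_t\{u:\|u-x\|\le r\}\le e^{2r^2-B/6}=e^{-B/12}. \tag{22}$$

*Step 3: Counting.* With probability at least $1/4$, the signal lies in $\mathcal S$ and satisfies (21) and (22). Fix $t$ for which the set of such signals has $\nu_t$-mass at least $1/4$.

The ball in $\mathbb R^m$ defined by (21) can be covered by at most

$$\big(1+8K\sqrt{128B}/r\big)^m\le(1+444K)^m$$

balls of radius $r/(4K)$. By (20), two such signals whose images under $A$ lie in one small ball are within distance $r$ of each other. By (22), each small ball therefore accounts for mass at most $e^{-B/12}$. Thus $(1+444K)^me^{-B/12}\ge1/4$.

Since $B\ge96\log2$, we have $\log4\le B/48$. We conclude that

$$m\log(1+444K)\ge B/16\ge\bar N/43.\qquad∎$$

*Proof of Proposition V.1:* Identify the signals with binary vectors of length $n_1$. Suppose that more than $\sum_{l\le m}\binom{n_1}l$ of them are recovered. By the Sauer–Shelah lemma [23], there are $m+1$ positions on which the recovered signals show all $2^{m+1}$ patterns. Choose $h\ne0$ supported on these positions with $\Phi h=0$.

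Take a recovered $x$ with $x_i=0$ where $h_i>0$, and $x_i=z_{1i}$ where $h_i<0$. Take a recovered $x'$ with the opposite pattern there. Each $f_i$ is affine on $[0,z_{1i}]$, so for small $c>0$,

$$f(x+ch)-f(x)=-\big(f(x'-ch)-f(x')\big).$$

One of the two differences is nonpositive, which contradicts unique recovery.

Hence at most $\sum_{l\le m}\binom{n_1}l$ signals are recovered. This number is less than $2^{n_1-1}$ when $m<(n_1-1)/2$. ∎
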